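\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{D}_{\mathrm{KL}}}
\newcommand{\gp}{\mathcal{G}_p}
\newcommand{\ga}{\mathcal{G}_\alpha}
\newcommand{\tal}{\tilde{\alpha}}

\title{Optimality by Cancellation:\\
A Short Proof that Rejection Sampling Poisons\\ Causal Structure Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data provider can mislead a causal structure learner merely by withholding entries. Koyuncu, Gittens, Yener and Yung proved that when the withheld entries are chosen by rejection sampling, the adversary's structural causal model (SCM) globally maximizes the learner's expected log-likelihood. This note proves that theorem, in full generality, with one cancellation and the inequality $\log t\le t-1$. The same calculation gives their second theorem, which identifies the optimal linear Gaussian target, and removes its subgraph hypothesis. It also determines what the localized form of the attack achieves. The guarantee stated for that form in their preprint is false in general; we give a counterexample and a corrected statement.
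\end{abstract}

\section{Introduction and Threat Model}

Signatures and audits can certify that the reported values in a data set are genuine, but they say nothing about the values that went unreported. The \emph{adversarial missingness} model of Koyuncu, Gittens, Yener and Yung~\cite{source} studies this gap. An adversary draws records from a true SCM and erases some of their entries. A modeler then fits an SCM to what remains by maximum likelihood, treating the erasures as ignorable. The adversary wants the fit to be a target SCM, for instance one from which a causal edge has been removed.

The main theorem of~\cite{source}, on the global optimality of the adversarial SCM, shows that this can be arranged for arbitrary families of SCMs. It applies whenever the entries visible under each nonempty pattern have the target's distribution, and a rejection sampler produces such data. A second theorem tells the adversary which target to choose in the linear Gaussian case. Both are proved there by expressing an objective as an average of Kullback--Leibler (KL) divergences of conditional distributions. We work with joint densities instead. In each case the relevant joint density is a weight times a target density, and that identity can be inserted directly into the objective.

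\paragraph{Contributions.}
(i) Section~\ref{sec:rs} proves the global optimality theorem together with its application to rejection sampling. One paragraph replaces Lemma~3, Theorem~4 and Corollary~5 of~\cite{source}, and the missingness rate of their Lemma~4 can be read off from it. (ii) Appendix~\ref{app:gauss} proves the Gaussian theorem for any target graph. One paragraph replaces their Lemma~2, Corollary~2 and Theorem~3. (iii) Section~\ref{sec:local} corrects the localized statements, their Lemma~1 and Corollaries~1 and~6. Parts (i) and (ii) are independent of each other and of (iii), and no proof uses a result of~\cite{source}. The numbering and the correction refer to the arXiv preprint; we have not checked the conference version or the journal version~\cite{journal}.

\paragraph{Notation.}
The record $X=(X_1,\dots,X_d)$ has the true density $p$. The target density is $\alpha$, and $q$ is an arbitrary competitor. Densities are taken with respect to a fixed product of $\sigma$-finite measures, so discrete variables are allowed, and identities between densities hold almost everywhere. Marginals and conditionals are indicated by their arguments, as in $q(x_S)$ and $q(x_j\mid x_S)$. The mask $R\in\{0,1\}^d$ has $R_j=1$ when $X_j$ is revealed. For a pattern $r$, the revealed and hidden parts of $x$ are $x_o$ and $x_m$, and $|r|$ is the number of revealed entries. We use the conventions $0/0=0$ and $0\log 0=0$.

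\section{Background}

A density is \emph{Markov} with respect to a directed acyclic graph (DAG) if it is a product of conditional densities, one for each variable given its parents. The true and target DAGs are denoted by $\gp$ and $\ga$.

The only inequality we need is
\begin{equation}\label{eq:tangent}
u\log v\;\le\;u\log u+v-u\qquad(u,v\ge0),
\end{equation}
with equality exactly when $u=v$. For $u>0$ this is $\log t\le t-1$ at $t=v/u$, and for $u=0$ it reads $0\le v$.

The ideas used below are classical. The cancellation is the one behind von Neumann's rejection method~\cite{vonneumann}, and integrating~\eqref{eq:tangent} is a standard proof of Gibbs' inequality. Takai and Kano~\cite{takai} apply $\log t\le t-1$ to likelihoods with data missing at random (MAR); see the account in~\cite[Appendix~B.3]{naf}. Our analysis of the localized attack adapts that argument. It uses pattern weights that sum to one, a condition isolated by Zou et al.~\cite[Definition~5.1]{zou}, and the maximizer it finds is a MAR counterpart of the attacked data in the spirit of Molenberghs et al.~\cite{molenberghs}.

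The closest Markov density to a given one is known to be the product of its conditionals. This goes back to Chow and Liu~\cite{chowliu} for trees; for DAGs see Cowell~\cite{cowell} and Wildberger et al.~\cite{wildberger}, who prove it through a decomposition of the KL-divergence. Bhattacharyya et al.~\cite{bhattacharyya} evaluate such a decomposition in closed form for two Gaussian SCMs on a common DAG. Appendix~\ref{app:gauss} keeps the node-by-node comparison of these works, but needs neither the decomposition nor the closed form as a preliminary.

\section{Formulation of the Attack}

A missingness mechanism is a conditional distribution $\P(r\mid x)$ for the mask. The joint density of the pattern $r$ and the values revealed under it is
\begin{equation}\label{eq:f}
f_r(x_o)=\int \P(r\mid x)\,p(x)\,dx_m .
\end{equation}

\paragraph{Objective of the modeler.}
The modeler discards empty records and maximizes $\E[\log q(X_o)\mid R\ne0]$ over a family of SCMs that contains $\alpha$, where $\P(R\neq0)>0$. Multiplying by this probability, which does not depend on $q$, gives the equivalent objective
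\begin{equation}\label{eq:J}
J(q)=\sum_{r\ne0}\int f_r(x_o)\log q(x_o)\,dx_o .
\end{equation}
Whenever two values of $J$ are compared, they are assumed to be defined. They may be infinite.

\paragraph{Mechanism of the adversary.}
The \emph{generalized rejection sampler} of~\cite{source} is
\begin{equation}\label{eq:rs}
\P(r\mid x)=\frac{\pi_r}{\Lambda_r}\,\frac{\alpha(x_o)}{p(x_o)}\quad(r\ne0),
\qquad\text{where }\Lambda_r=\sup_{x_o}\frac{\alpha(x_o)}{p(x_o)}<\infty .
\end{equation}
The weights $\pi_r\ge0$ are any for which these probabilities sum to at most one, such as $\pi_r=1/(2^d-1)$. The remaining probability goes to $r=0$.

\section{Global Optimality via Rejection Sampling}\label{sec:rs}

Case (a) of the following statement is Theorem~4 of~\cite{source}, and case (b) is their Corollary~5.

\begin{theorem}[Global optimality of the target]\label{thm:main}
Suppose that either
\begin{enumerate}
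\item[(a)] given $R=r$, the vector $X_o$ has density $\alpha(x_o)$, for each $r\neq0$ of positive probability; or
\item[(b)] the mask is drawn from the rejection sampler~\eqref{eq:rs}.
\end{enumerate}
Then $J(q)\le J(\alpha)$ for every density $q$. In particular, $\alpha$ is a global maximizer over any family of SCMs that contains it.
\end{theorem}

\begin{proof}
For each $r\ne0$ we have $f_r(x_o)=c_r\,\alpha(x_o)$ with a constant $c_r\ge0$. In case (a) this is the hypothesis, with $c_r=\P(R=r)$. In case (b), integrating out $x_m$ in~\eqref{eq:f} produces $p(x_o)$, which cancels the denominator of~\eqref{eq:rs} and leaves $c_r=\pi_r/\Lambda_r$. Therefore
\[
J(q)=\sum_{r\ne0}c_r\int\alpha(x_o)\log q(x_o)\,dx_o
\;\le\;J(\alpha)+\sum_{r\ne0}c_r\int\bigl(q(x_o)-\alpha(x_o)\bigr)\,dx_o
=J(\alpha).
\]
The inequality is~\eqref{eq:tangent}, and the last step holds because both marginals have mass one.
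\end{proof}

The other properties of the sampler are consequences of the identity $f_r=c_r\alpha(x_o)$. Integrating it gives $\P(R=r)=\pi_r/\Lambda_r$, so the expected fraction of missing entries is
\[
1-\sum_{r\ne0}\frac{\pi_r}{\Lambda_r}\,\frac{|r|}{d},
\]
which is Lemma~4 of~\cite{source}. Dividing it by $c_r>0$ gives their Lemma~3. Moreover, if $J(\alpha)$ is finite and complete records have positive probability, the equality case of~\eqref{eq:tangent} for the complete pattern shows that $\alpha$ is the only maximizing density.

\paragraph{What has been simplified.}
The proof in~\cite{source} inverts the mechanism by Bayes' theorem, identifies the resulting conditional density by a proportionality argument, rewrites $J(\alpha)-J(q)$ as a mixture of KL-divergences, and appeals to their nonnegativity. The pattern probabilities are then computed separately. The inversion divides by $\P(R=r)$ and the objective multiplies by it again, so both operations can be omitted, along with the lemma that performs the first. For case (a) alone the saving is small: the original argument is already brief, and any proof must establish Gibbs' inequality, which is the special case with nothing hidden. The main savings are in case (b) and in Appendix~\ref{app:gauss}.

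\section{Localized Rejection Sampling}\label{sec:local}

To hide fewer entries, \cite{source} also confines the masking to a set $V$ of variables. Let $V$ and its complement $U$ be nonempty, and assume as in~\cite{source} that
\begin{equation}\label{eq:hyp}
\alpha(x_U\mid x_V)=p(x_U\mid x_V),
\qquad \Lambda=\sup_{x_V}\frac{\alpha(x_V)}{p(x_V)}<\infty .
\end{equation}
The \emph{localized sampler} always reveals $x_U$. It accepts the record with probability $\alpha(x_V)/(\Lambda p(x_V))$, and then also reveals a uniformly random nonempty subset of the entries in $V$. On rejection it hides all of $x_V$.

Corollary~1 of~\cite{source} asserts that $\alpha$ maximizes $J$ under~\eqref{eq:hyp}. However, the modeler sees $X_U$ in every record and so learns its true distribution. The correct statement is as follows.

\begin{theorem}[Outcome of the localized attack]\label{thm:local}
Under~\eqref{eq:hyp} and the localized sampler, $J$ is maximized over all densities by
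\[
\tal(x)=p(x_U)\,\alpha(x_V\mid x_U),
\]
where the conditional is chosen arbitrarily if $\alpha(x_U)=0$. Hence $\alpha$ is a maximizer if $\alpha(x_U)=p(x_U)$. If $J(\tal)$ is finite and $\alpha(x_U)>0$ wherever $p(x_U)>0$, then $\tal$ is the only maximizer, so this condition is also necessary.
\end{theorem}

For edge deletion, Corollary~6 of~\cite{source} lets $V$ consist of the head of the edge and its parents. Adding the descendants of the head restores the guarantee.

\begin{corollary}[Edge deletion]\label{cor:edge}
Let $p$ and $\alpha$ be Markov with respect to $\gp$, with the same factors except at a node $s$. Let $V$ contain $s$, its parents and its descendants, and suppose $\Lambda<\infty$. Then $\alpha$ maximizes $J$ under the localized sampler.
\end{corollary}

Appendix~\ref{app:local} contains the proofs, and an example in which the targeted edge survives because a descendant is left out of $V$.

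\section{Conclusion}

Rejection sampling succeeds because it makes the joint density of each nonempty pattern and its revealed values a constant multiple of a marginal of the target. Once this is written down, global optimality takes one line. Allowing the multiple to vary gives the optimal Gaussian target and the outcome of the localized attack by the same line. As in~\cite{source}, these results concern the population objective. They do not assert that an iterative method run on a finite sample reaches its maximizer.

\begin{thebibliography}{99}
\bibitem{bhattacharyya} A.~Bhattacharyya, D.~Choo, R.~Gajjala, S.~Gayen, and Y.~Wang. Learning sparse fixed-structure Gaussian Bayesian networks. arXiv:2107.10450, 2021.
\bibitem{chowliu} C.~K. Chow and C.~N. Liu. Approximating discrete probability distributions with dependence trees. \emph{IEEE Trans. Inform. Theory}, 14(3):462--467, 1968.
\bibitem{cowell} R.~G. Cowell. Conditions under which conditional independence and scoring methods lead to identical selection of Bayesian network models. In \emph{UAI}, 2001. arXiv:1301.2262.
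\bibitem{source} D.~Koyuncu, A.~Gittens, B.~Yener, and M.~Yung. Deception by omission: Using adversarial missingness to poison causal structure learning. arXiv:2305.20043, 2023.
\bibitem{journal} D.~Koyuncu, A.~Gittens, B.~Yener, and M.~Yung. Adversarial missingness attacks on causal structure learning. \emph{ACM Trans. Intell. Syst. Technol.}, 15(6), 2024. doi:10.1145/3682065.
\bibitem{molenberghs} G.~Molenberghs, C.~Beunckens, C.~Sotto, and M.~G. Kenward. Every missingness not at random model has a missingness at random counterpart with equal fit. \emph{J. R. Stat. Soc. B}, 70:371--388, 2008.
\bibitem{naf} J.~N\"af, E.~Scornet, and J.~Josse. What is a good imputation under MAR missingness? arXiv:2403.19196, 2024.
\bibitem{takai} K.~Takai and Y.~Kano. Asymptotic inference with incomplete data. \emph{Comm. Statist. Theory Methods}, 42(17):3174--3190, 2013.
\bibitem{vonneumann} J.~von Neumann. Various techniques used in connection with random digits. \emph{Nat. Bur. Standards Appl. Math. Ser.}, 12:36--38, 1951.
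\bibitem{wildberger} J.~Wildberger, S.~Guo, A.~Bhattacharyya, and B.~Sch\"olkopf. On the interventional Kullback-Leibler divergence. arXiv:2302.05380, 2023.
\bibitem{zou} Y.~Zou, H.~Hu, G.~Kremling, and J.~N\"af. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A nonparametric maximum likelihood approach. arXiv:2608.10113, 2026.
\end{thebibliography}

\appendix

\section{Selection of the Optimal Gaussian Target}\label{app:gauss}

To pass an audit, the adversary wants a target on $\ga$ that is as close to $p$ as possible. Theorem~3 of~\cite{source} finds it for linear Gaussian SCMs when $\ga$ is a subgraph of $\gp$. The proof below never refers to $\gp$, so that hypothesis can be dropped.

\begin{theorem}[Optimal Gaussian target]\label{thm:gauss}
Let $p$ be the density of $\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite, and let $\ga$ be any DAG on $\{1,\dots,d\}$. For each node $j$, with parent set $S=S_j$ in $\ga$, put
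\[
b_j=\Sigma_{S,S}^{-1}\Sigma_{S,j},\qquad D_j=\Sigma_{j,j}-\Sigma_{j,S}\,b_j ,
\]
where terms involving an empty $S$ are zero. Let $\alpha$ be the density of the SCM
\[
Y_j=b_j^TY_{S_j}+n_j,\qquad n_j\sim\mathcal N(0,D_j)\text{ independent}.
\]
Then $\alpha$ is the unique minimizer of $\KL(p\,\|\,q)$ among all densities $q$, Gaussian or not, that are Markov with respect to $\ga$.
\end{theorem}

\begin{proof}
Write $\alpha=\prod_j\alpha_j$ and $q=\prod_jq_j$, where $\alpha_j$ and $q_j$ are conditional densities of $x_j$ given $x_{S_j}$. Under $p$, the residual $X_j-b_j^TX_S$ has variance $D_j>0$, and its covariance with $X_S$ is $\Sigma_{S,j}-\Sigma_{S,S}b_j=0$. Being jointly Gaussian with $X_S$, it is independent of $X_S$. Thus $p(x_j,x_S)=p(x_S)\,\alpha_j$, and
\begin{align*}
\KL(p\,\|\,\alpha)-\KL(p\,\|\,q)
&=\sum_j\int p(x_{S_j})\,\alpha_j\log\frac{q_j}{\alpha_j}\,dx_j\,dx_{S_j}\\
&\le\sum_j\int p(x_{S_j})\,(q_j-\alpha_j)\,dx_j\,dx_{S_j}=0 .
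\end{align*}
The first line splits $\E\log(q/\alpha)$ over the factors. This is valid because $\KL(p\,\|\,\alpha)$ is finite and each integrand has the integrable upper bound in the second line. That bound is~\eqref{eq:tangent}, so equality requires $q_j=\alpha_j$ for every $j$.
\end{proof}

Gaussianity served only to identify $\alpha_j$ with $p(x_j\mid x_{S_j})$ and to make $\KL(p\,\|\,\alpha)$ finite. The display holds for any $p$ and $\alpha$ with these two properties.

\section{Analysis of Localized Rejection Sampling}\label{app:local}

The argument follows that of Theorem~\ref{thm:main}, with the constants $c_r$ replaced by functions of $x_U$.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
By~\eqref{eq:hyp}, the product of $p(x)$ and the acceptance probability is $\alpha(x)/\Lambda$. Hence $f_r=\alpha(x_o)/(k\Lambda)$ for each of the $k=2^{|V|}-1$ accepting patterns, and $f_r=p(x_U)-\alpha(x_U)/\Lambda$ for the rejecting pattern. Put $t=\alpha(x_U)/(\Lambda p(x_U))\in[0,1]$. Both formulas then take the form
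\[
f_r(x_o)=w_r(x_U)\,\tal(x_o),\qquad
w_r=\begin{cases}t/k&\text{if $r$ is accepting},\\ 1-t&\text{if $r$ is rejecting}.\end{cases}
\]
These weights are nonnegative and sum to one. Summing over the $k+1$ patterns,
\[
J(q)\le J(\tal)+\sum_r\int w_r\,\bigl(q(x_o)-\tal(x_o)\bigr)\,dx_o
=J(\tal)+\int\Bigl(\sum_rw_r\Bigr)\bigl(q(x)-\tal(x)\bigr)\,dx=J(\tal).
\]
The inequality is~\eqref{eq:tangent}, and the next step holds because $w_r$ depends only on revealed entries.

If $J(q)=J(\tal)$ is finite, the equality case of~\eqref{eq:tangent} for the complete pattern gives $q=\tal$ on $\{t>0\}$. Under the positivity assumption this set carries all the mass of $\tal$, so $q=\tal$. Finally, $\tal=\alpha$ exactly when $p(x_U)=\alpha(x_U)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:edge}]
The factor at $s$ is a function of $x_V$, so it cancels on conditioning on $x_V$. This gives~\eqref{eq:hyp}. The nodes other than $s$ and its descendants have joint density equal to the product of their own factors, which $p$ and $\alpha$ share. They include $U$, so $\alpha(x_U)=p(x_U)$ and Theorem~\ref{thm:local} applies. If $V$ contains every node, then $f_r=\alpha(x_o)/(k\Lambda)$ for all $r\ne0$, and Theorem~\ref{thm:main}(a) applies instead.
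\end{proof}

\paragraph{A counterexample to the original statements.}
Let $X\in\{0,1\}^3$, and let the modeler fit arbitrary SCMs on three binary variables. Let $\gp$ have edges $1\to2$, $1\to3$ and $2\to3$, and obtain $\ga$ by deleting $1\to2$. Set
\[
p(x_1,x_2)=\begin{cases}3/8&\text{if }x_1=x_2,\\ 1/8&\text{if }x_1\ne x_2,\end{cases}
\qquad \alpha(x_1,x_2)=\frac14,
\]
and in both models let $X_3=1$ with conditional probability $(1+2x_1x_2)/4$. The models differ only in the factor at $s=2$. With $V=\{1,2\}$, as prescribed in~\cite{source}, condition~\eqref{eq:hyp} holds with $\Lambda=2$. By the remark after Theorem~\ref{thm:gauss}, $\alpha$ is even the KL-optimal target on $\ga$.

Both models are faithful to their graphs, that is, they have no further conditional independences. Indeed, $X_3$ depends on each parent, both marginally and when the other parent equals $1$. The odds ratio of $(X_1,X_2)$ is $9$ under $p$, and given $X_3=1$ it is $27$ under $p$ and $3$ under $\alpha$.

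The event $X_3=1$ has probability $7/16$ under $p$ and $3/8$ under $\alpha$. Among rejected records its probability is
\[
\frac{7/16-(3/8)/2}{1-1/2}=\frac12\ne\frac38,
\]
contrary to Lemma~1 of~\cite{source}, which asserts that the revealed entries follow $\alpha$ under every pattern. The proof of that lemma correctly finds the rejected density of $X_V$ to be $(p(x_V)-\alpha(x_V)/\Lambda)/(1-1/\Lambda)$. It then equates this with $\alpha(x_V)$, which is valid only if $p(x_V)=\alpha(x_V)$.

By Theorem~\ref{thm:local}, the unique maximizer of $J$ is $\tal$, which equals $\frac76\alpha$ when $x_3=1$ and $\frac9{10}\alpha$ when $x_3=0$. The modeler can choose it, since every distribution is Markov with respect to the complete DAG $\gp$. As $\tal\neq\alpha$, Corollaries~1 and~6 of~\cite{source} fail. Furthermore, $\tal$ gives $(x_1,x_2)=(1,1)$ probability $33/120$ and each other pair probability $29/120$. Thus $X_1$ and $X_2$ are dependent in the learned model, which is therefore not Markov with respect to $\ga$.

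\end{document}
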